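\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The mean-field law of neural networks whose stationary\\
Gaussian weights need not decorrelate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time network of $N$ neurons on a ring whose synaptic weights form a stationary Gaussian field. Faugeras and Maclaurin found its asymptotic law when the covariance of the weights is absolutely summable. We ask only that a row, a column, the row sums and the column sums of the weight matrix have bounded spectra. This allows shared weights, such as convolutional and Hankel matrices built from a zero-sum filter. The activation is smooth, the external data are generated by independent Gaussian variables, and the time horizon is fixed. The result (Theorem~\ref{thm:main}) is that, for almost every realization of the weights, spatial averages of smooth observables are within $O(N^{-1/4+\varepsilon})$ of those of an explicit effective network. That network is driven by a stationary Gaussian field and in general has a memory kernel in both space and time. For convolutional weights with a continuous spectrum we obtain the limit law in closed form. For a noisy $\tanh$ network with no leak and a white filter of variance $g^2$, the limiting variance of a neuron grows like $2g^2t/\pi$ for every $g>0$, whereas it stays bounded when the weights are independent.

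\medskip\noindent\textbf{Résumé.}
Nous étudions un réseau de $N$ neurones en temps discret dont les poids forment un champ gaussien stationnaire. La sommabilité de la covariance est remplacée par une borne sur les spectres d'une ligne, d'une colonne et des sommes par ligne et par colonne. Pour une activation régulière, des données issues de variables gaussiennes indépendantes et un horizon fixé, les moyennes spatiales d'observables régulières sont, à $O(N^{-1/4+\varepsilon})$ près, celles d'un réseau effectif explicite.
\end{abstract}

\section*{Version française abrégée}
Lorsque de nombreuses synapses partagent un même poids, la covariance des poids ne tend pas vers zéro et la théorie de champ moyen usuelle peut être en défaut. Sous les hypothèses (A) et (B) ci-dessous, nous comparons le réseau \eqref{eq:net} au réseau effectif \eqref{eq:eff}. Le noyau de mémoire de ce dernier et la covariance de son entrée gaussienne sont donnés par les équations \eqref{eq:MF}, qui se résolvent pas à pas dans le temps. La preuve du théorème~\ref{thm:main} repose sur le fait que les opérateurs engendrés par la dynamique ont tous de petits coefficients entre la base des neurones et celle de Fourier. Les corollaires~\ref{cor:conv} et~\ref{cor:growth} traitent les réseaux convolutifs.

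\section{Introduction}

\subsection{Neural networks}

We wish to describe a large network of neurons whose weights are random and remain correlated over arbitrarily large distances.

For independent Gaussian weights, the mean-field equations go back to Sompolinsky, Crisanti and Sommers \cite{SCS}. Large deviation proofs were given by Ben Arous and Guionnet \cite{BAG} for Langevin dynamics and by Moynot and Samuelides \cite{MS} in discrete time. Arnese and Hu \cite{AH} have recently obtained rates of convergence.

Faugeras and Maclaurin \cite{FM1} asked for the asymptotic law when the weights are correlated. They took a stationary Gaussian field with absolutely summable covariance, proved a large deviation principle, and identified its minimizer \cite{FM2}. Continuous time is treated in \cite{FMT}. In the limit the input to the neurons is a stationary Gaussian process, whose covariance is a linear image of the correlation of the firing rates. Summability makes the weight matrix nearly as random as one with independent entries. It excludes the strongest kind of correlation, in which many synapses carry the same weight.

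Related results come from approximate message passing. Correlations between reciprocal entries are treated in \cite{GHN}, matrix-variate Gaussian laws in \cite{Reeves}, and rotationally invariant matrices in \cite{OCW,Fan}. The closest works are the universality theorems for structured matrices. Those of \cite{DLS,WZF} use random signs or permutations, and those of \cite{GJKP} concern polynomial iterations of delocalized deterministic matrices. Shared weights with a white spectrum may well be within reach of these methods. We know of no result for a general stationary covariance, where neighbouring neurons stay correlated and the coefficients of the limit equations are convolution operators.

The problem solved here is the question of \cite{FM1} for all stationary Gaussian fields satisfying the spectral bounds (B) below. These bounds concern only the rows, the columns and their sums. The covariance need not decay in any other direction, and it may vary arbitrarily with the size of the network. The answer is a new set of equations, \eqref{eq:MF}. Section~\ref{sec:shared} shows that it can differ qualitatively from the summable case.

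We prove a law of large numbers with a rate, and no large deviation principle. Compared with \cite{FM1} we require more regularity of the activation and of the initial law, but we allow the noise to vanish.

Several ideas are borrowed. The equation for the memory kernel is a dynamical form of Soven's coherent potential condition \cite{Soven}. Alternating centred linear maps with nonlinear maps of zero mean Jacobian is the principle of orthogonal message passing \cite{MP}. The view that the nonlinear part of the activity acts as an independent noise appears, for independent weights, in Clark's cavity analysis \cite{Clark}. Proposition~\ref{prop:free} is in the spirit of the asymptotic freeness results of \cite{TCSV,AF}, and the last step is a standard Gaussian interpolation \cite{NP}.

\subsection{Mathematical framework}

Let $N=2n+1$ and $V_n=\{-n,\dots,n\}$, with addition modulo $N$. Fix a horizon $T\ge1$. The membrane potentials $U_t=(U^j_t)_{j\in V_n}$ obey
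\begin{equation}\label{eq:net}
U_{t+1}=\gamma U_t+Jf(U_t)+\theta+B_t,\qquad 0\le t<T,
\end{equation}
where $f$ acts coordinatewise. We write $U^j=(U^j_t)_{0\le t\le T}$. A function is called \emph{regular} if it is $C^\infty$ and it and all its derivatives grow at most polynomially.

\medskip\noindent
\textbf{(A)} The function $f$ is regular and $\gamma\in\R$. The variables $U^j_0$, $\theta^j$, $B^j_t$ are independent, and independent of $J$. The $B^j_t$ have law $\mathcal N(0,\sigma^2)$ and the $\theta^j$ have law $\mathcal N(\bar\theta,\vartheta^2)$, with $\sigma,\vartheta\ge0$. Each $U^j_0$ is the image of a standard Gaussian variable by one regular function. None of these functions and parameters depends on $n$.

\medskip\noindent
\textbf{(B)} We have $J=\bar J\,\Pi+X$, where $\bar J\in\R$ is fixed, $\Pi=N^{-1}\one\one^\top$, and $X$ is a centred Gaussian matrix with
\[
\E[X_{ij}X_{kl}]=N^{-1}\Lambda_n(k-i,l-j).
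\]
There is a constant $L$ such that, for every $n$, the covariance matrices of the four vectors $\sqrt N Xe_0$, $\sqrt N X^\top e_0$, $X\one$ and $X^\top\one$ have operator norm at most $L$. Here $(e_j)$ is the canonical basis.

\medskip
Let $\phi_a(j)=N^{-1/2}e^{2\pi i aj/N}$ for $a\in V_n$. For a vector $y$ and a matrix $M$ put $\hat y(a)=\phi_a^*y$ and $\hat M_{ab}=\phi_a^*M\phi_b$. Since $X$ is stationary and real,
\begin{equation}\label{eq:p}
\E\big[\hat X_{ab}\overline{\hat X_{cd}}\big]=p(a,b)\,\delta_{ac}\delta_{bd},\qquad \hat X_{-a,-b}=\overline{\hat X_{ab}},
\end{equation}
where $p(a,b)=N^{-1}\sum_{k,l}\Lambda_n(k,l)e^{2\pi i(ak-bl)/N}\ge0$. The four bounds in (B) say that, for all $a$,
\begin{equation}\label{eq:H}
\sum_b p(a,b)\le L,\qquad \sum_b p(b,a)\le L,\qquad p(a,0)\le \frac LN,\qquad p(0,a)\le \frac LN .
\end{equation}

A summable covariance gives $p=O(1/N)$ everywhere, so it satisfies (B). So does the matrix $X_{ij}=N^{-1/2}w_{ui+vj}$, where $u,v$ are invertible modulo $N$ and $w$ is a centred stationary Gaussian sequence on $V_n$ with bounded spectrum and zero sum. So does a sum of a fixed number of independent fields satisfying (B). More generally, $p$ may be any nonnegative array with $p(-a,-b)=p(a,b)$ that satisfies \eqref{eq:H}.

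We write $|y|$ and $\|y\|_\infty$ for the Euclidean and supremum norms, and $\|M\|$ and $\|M\|_1$ for the operator and trace norms. The cyclic shift is $S$. A \emph{block matrix} is a $T\times T$ array of $N\times N$ matrices indexed by the times $0,\dots,T-1$. We also write $J$ for the block diagonal matrix whose diagonal blocks all equal $J$.

Finally, $\hat\mu_n=N^{-1}\sum_{j\in V_n}\delta_{(U^{j+k})_{k\in\Z}}$ is the process-level empirical measure of \cite{FM1}, a probability measure on $(\R^{T+1})^\Z$.

\section{The effective network}

The idea is to split the synaptic input into a deterministic convolution of the past rates and a remainder, chosen so that the remainder is asymptotically Gaussian.

Let $O$ be a deterministic lower triangular block matrix with circulant blocks. For $h=(h_0,\dots,h_{T-1})\in(\R^N)^T$, define $U(h)$ by $U_0(h)=U_0$ and
\begin{equation}\label{eq:eff}
U_{t+1}(h)=\gamma U_t(h)+\sum_{s\le t}O_{ts}\,f(U_s(h))+h_t+\theta+B_t .
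\end{equation}
Put $x_t(h)=f(U_t(h))$ for $t<T$. This vector depends on $h$ only through $h_0,\dots,h_{t-1}$. We denote by $D_s$ the Jacobian with respect to $h_s$, so that $Dx=(D_sx_t)_{t,s}$ is a strictly lower triangular block matrix.

Given also a deterministic strictly lower triangular block matrix $\chi$, set
\[
\xi(h)=x(h)-\chi h,\qquad R=(J-O)\big(I-\chi(J-O)\big)^{-1}.
\]
The inverse is a finite Neumann series. Thus $R$ is lower triangular and its blocks are polynomials in $X$ and in the blocks of $O$, $\chi$ and $\Pi$.

\begin{definition}\label{def:MF}
A \emph{mean-field triple} $(O,\chi,K)$ consists of deterministic block matrices with real circulant blocks, $O$ lower triangular, $\chi$ strictly lower triangular and $K$ positive semidefinite, such that
\begin{equation}\label{eq:MF}
\chi=\E\big[Dx(\bar h)\big],\qquad \E[R]=0,\qquad K=\E\big[R\,\Xi\,R^\top\big].
\end{equation}
Here $\bar h\sim\mathcal N(0,K)$ is independent of $(U_0,\theta,B,J)$, and $\Xi=\E[\xi(\bar h)\xi(\bar h)^\top]$.
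\end{definition}

The weights enter \eqref{eq:MF} only through expectations of polynomials in $X$, which Wick's formula expresses in terms of $p$.

\begin{proposition}\label{prop:exist}
There is exactly one mean-field triple.
\end{proposition}

\begin{proof}
Suppose that the rows of index less than $t$ of $O$ and $\chi$, and the entries $K_{rs}$ with $r,s<t$, are known, and that these rows of $R$ are centred. This determines the joint law of $x_0(\bar h),\dots,x_t(\bar h)$ and $\bar h_0,\dots,\bar h_{t-1}$. It therefore determines row $t$ of $\chi$ and the blocks $\Xi_{rs}$ with $r,s\le t$.

We have $R=(J-O)(I+\chi R)$. The rows of index at most $t$ of $I+\chi R$ involve only earlier rows of $R$, so their expectations are the corresponding rows of $I$. Hence row $t$ of $R$ is centred if and only if
\begin{equation}\label{eq:O}
O_{ts}=\E\big[J\,(I+\chi R)_{ts}\big],\qquad s\le t .
\end{equation}
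The right side is already known. The last equation of \eqref{eq:MF} then defines a positive semidefinite matrix $(K_{rs})_{r,s\le t}$ that extends the previous one. All the expectations are circulant, because the law of the data is invariant under a simultaneous shift of all neuron indices.
\end{proof}

From now on $(O,\chi,K)$ is this triple. We put $\bar U=U(\bar h)$ and let $\mu_n$ be the law of $(\bar U^k)_{k\in\Z}$, extended periodically.

Let $x_t=f(U_t)$ be the rates of the true network \eqref{eq:net}. From now on the symbol $h$, when it is not a dummy variable, denotes $(J-O)x$. Then $U=U(h)$ and $h=(J-O)(\chi h+\xi(h))$, that is,
\begin{equation}\label{eq:exact}
h=R\,\xi(h).
\end{equation}
This identity is exact. We shall prove that in it $\xi(h)$ behaves as though it were independent of $R$.

\section{Estimates in the neuron and Fourier bases}

For random variables $Z=Z_n$ and positive numbers $z=z_n$, we write $Z\prec z$ if $\|Z\|_{L^k}=O(N^\varepsilon z)$ for all $k\ge1$ and $\varepsilon>0$. By H\"older's inequality such bounds can be multiplied.

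Write $X=\sum_\alpha g_\alpha A_\alpha$, with real deterministic matrices $A_\alpha$ and independent standard Gaussian variables $g_\alpha$. We shall also use independent copies of $X$, and independent standard Gaussian vectors of $\R^N$. The latter include those that generate $U_0$, $\theta$ and $B$. We denote by $\nabla$ the gradient with respect to all these Gaussian variables, and by $\partial_\alpha$ the derivative in $g_\alpha$. The symbol $A^\pm_\alpha$ stands for $A_\alpha$ or $A_\alpha^\top$, chosen independently at each occurrence.

We use three classical facts. Here $F$ and $G$ are regular functions of a standard Gaussian vector $g$.
\begin{itemize}
\item[(G1)] $\|F-\E F\|_{L^k}\le C_k\|\,|\nabla F|\,\|_{L^k}$ for $k\ge2$, with $C_k$ independent of the dimension \cite{Pisier}. Consequently, for a family of $O(N^2)$ functions, $\max_i|\nabla F_i|\prec z$ implies $\max_i|F_i-\E F_i|\prec z$.
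\item[(G2)] $\Cov(F(g),G(g))=\int_0^1\E\langle\nabla F(\rho g+\sqrt{1-\rho^2}\,g'),\nabla G(g)\rangle\,d\rho$, where $g'$ is an independent copy of $g$ \cite{Chatterjee}.
\item[(G3)] If $\|\E XX^\top\|\le L$ and $\|\E X^\top X\|\le L$, then $\mathbb P(\|X\|\ge r)\le2Ne^{-r^2/2L}$ \cite{Tropp}. By \eqref{eq:H} this applies here, so $\|X\|\prec1$.
\end{itemize}

\begin{lemma}\label{lem:contr}
Let $l,r$ be complex vectors and $M$ a matrix.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_\alpha|l^*A_\alpha r|^2=\sum_{a,b}p(a,b)|\hat l(a)|^2|\hat r(b)|^2\le L\min\big(\|\hat l\|^2_\infty|r|^2,\ |l|^2\|\hat r\|_\infty^2\big)$.
\item[(b)] In the Fourier basis, $\sum_\alpha A_\alpha MA_\alpha^\top$ is diagonal with entries $\sum_bp(a,b)\hat M_{bb}$, and $\sum_\alpha A_\alpha MA_\alpha$ has the entry $p(a,b)\hat M_{b,-a}$ in position $(a,-b)$. Both have norm at most $L\max_{a,b}|\hat M_{ab}|$.
\end{enumerate}
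The same holds with $A_\alpha$ and $A_\alpha^\top$ exchanged and $p(a,b)$ replaced by $p(b,a)$.
\end{lemma}

\begin{proof}
The sums are $\E|l^*Xr|^2$, $\E[XMX^\top]$ and $\E[XMX]$, and \eqref{eq:p} evaluates them. The bounds follow from \eqref{eq:H} and the Schur test.
\end{proof}

\begin{definition}
In this section and the next, a \emph{circulant} is a deterministic real circulant matrix $C$ with $\|C\|\prec1$.

A \emph{field} is a random vector built from $\one$ and the standard Gaussian vectors by finitely many operations of the following kinds: multiplication by a circulant; multiplication by $X$, by a copy of $X$, or by one of their transposes; coordinatewise application of a regular function to several fields. A field is \emph{primary} if no copy of $X$, other than $X$ itself, is used.

A \emph{word} is a finite product of circulants, of \emph{weight letters} ($X$, its copies and their transposes), and of \emph{diagonal letters} $\diag(y)$ with $y$ a primary field. A finite sum of words is a \emph{polynomial} if it has no diagonal letter, and a \emph{local matrix} if it has no weight letter. It is \emph{centred} if its expectation is zero.
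\end{definition}

The recipe that defines a field or a word does not depend on $n$, but the circulants in it may do so arbitrarily. A bound on an expectation that holds for every choice of the circulants therefore holds uniformly over choices with a common norm bound: take the worst choice for each $n$. We use this for shifts and for scalar interpolation parameters.

By shift invariance, the expectation of a field is a multiple of $\one$, and the expectation of a word commutes with $S$.

\begin{lemma}\label{lem:field}
Every field $y$ satisfies $\|\nabla y\|\prec1$, $\|y\|_\infty\prec1$ and $\max_{a\ne0}|\hat y(a)|\prec1$. Consequently every word has norm $\prec1$, and its expectation is a circulant.
\end{lemma}

\begin{proof}
It is enough to prove that $\|\nabla y\|\prec1$ and $|y|\prec\sqrt N$. Indeed $|\E y^j|\le N^{-1/2}\E|y|$, and $\E\hat y(a)=0$ for $a\neq0$, so (G1) then gives the other bounds.

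We follow the construction of $y$. The starting vectors and multiplication by a circulant are immediate. A coordinatewise regular function is handled by the chain rule and the supremum bounds on its arguments. Let $y=Xy'$; copies and transposes are treated in the same way. By (G3), $|y|\prec\sqrt N$. The Jacobian of $y$ is $X\nabla y'$ plus the matrix with columns $A_\alpha y'$. By Lemma~\ref{lem:contr}(a) and \eqref{eq:H}, the squared norm of the latter is at most
\[
\max_a\sum_bp(a,b)|\hat y'(b)|^2\le L\max_{b\ne0}|\hat y'(b)|^2+\frac LN|y'|^2\prec1 .\qedhere
\]
\end{proof}

The next lemma is the basic observation. The dynamics never aligns a neuron with a Fourier mode, although the diagonal letters depend on the weights.

\begin{lemma}\label{lem:mixed}
Every word $W$ satisfies $\max_{j,b}|e_j^\top W\phi_b|\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
We use induction on the length of $W$, the empty word being trivial. Since $\E W$ is a circulant, $\max_{j,b}|e_j^\top\E[W]\phi_b|\prec N^{-1/2}$.

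The gradient of $e_j^\top W\phi_b$ is a sum with one term for each random letter. Let $W'$ and $W''$ be the parts of $W$ to the left and to the right of that letter, and put $l=W'^\top e_j$ and $r=W''\phi_b$. By induction $\|\hat l\|_\infty\prec N^{-1/2}$ and $\|r\|_\infty\prec N^{-1/2}$, uniformly in $j$ and $b$, while $|l|,|r|\prec1$. A weight letter contributes a vector of norm at most $\sqrt L\,\|\hat l\|_\infty|r|$, by Lemma~\ref{lem:contr}(a). A letter $\diag(y)$ contributes a vector of norm at most $\|\nabla y\|\,|l|\,\|r\|_\infty$. Both are $\prec N^{-1/2}$, and (G1) concludes.
\end{proof}

It follows that, inside a trace, the weight letters may be made independent of the diagonal ones. For a word $W$, let $W^\flat$ be obtained by replacing every letter $X$ or $X^\top$ by $Y$ or $Y^\top$, where $Y$ is a new copy of $X$. The diagonal letters are left unchanged. We extend this operation to sums of words.

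\begin{lemma}\label{lem:dec}
$\E\tr W-\E\tr W^\flat\prec N^{1/2}$.
\end{lemma}

\begin{proof}
Let $W_\rho$ be obtained by substituting $\rho X+\sqrt{1-\rho^2}\,Y$ instead of $Y$. Differentiate $\E\tr W_\rho$ in $\rho$ and integrate by parts in the coordinates of $X$ and $Y$. The terms in which both derivatives fall on substituted letters cancel. By cyclicity of the trace, what remains is a finite sum of terms
\[
\E\sum_j\sum_\alpha(W'A^\pm_\alpha W'')_{jj}\,\partial_\alpha y^j ,
\]
where $\diag(y)$ is a letter of $W$ and $W',W''$ are sums of words. Lemmas~\ref{lem:contr}(a) and~\ref{lem:mixed} give $\max_j\sum_\alpha|(W'A^\pm_\alpha W'')_{jj}|^2\prec N^{-1}$. Also $\sum_\alpha|\partial_\alpha y^j|^2\le\|\nabla y\|^2\prec1$. By the Cauchy--Schwarz inequality the derivative is $\prec N\cdot N^{-1/2}$, uniformly in $\rho$.
\end{proof}

\begin{definition}
A \emph{chain} of length $k\ge1$ is a product
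\[
M=P_0L_1P_1\cdots L_kP_k ,
\]
where the $L_i$ are centred local matrices, the $P_i$ are polynomials, and $P_1,\dots,P_{k-1}$ are centred. It is \emph{decoupled} if the $P_i$ involve only copies of $X$ and not $X$ itself.
\end{definition}

In a decoupled chain the family $(P_i)$ is independent of the family $(L_i)$.

\begin{proposition}\label{prop:free}
A decoupled chain satisfies $\max_{a,b}|\hat M_{ab}|\prec N^{-1/2}$.
\end{proposition}

\begin{proof}
We use induction on $k$ and, for fixed $k$, on $\deg P_0+\deg P_k$. The degree of a polynomial is the largest number of weight letters in one of its words.

\emph{The expectation.} If $k=1$ then $\E M=0$ by independence. Let $k\ge2$. Condition on the $L_i$, and apply (G2), in the coordinates of the copies of $X$, to the entries of the centred matrix $P_1$ and the rest of the product. This expresses $\E M$ as an integral over $\rho$ of finitely many terms
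\[
\E\Big[W'\Big(\sum_\alpha A^\pm_\alpha M'A^\pm_\alpha\Big)W''\Big],
\]
with $W',W''$ sums of words. One of the factors $A^\pm_\alpha$ comes from $P_1$, and the other from some $P_j$ with $j\ne1$. If $j=0$, the matrix between them has the form $M'=P'L_1P''$. If $j\ge2$, it has the form $M'=P'L_2P_2\cdots L_jP''$. In both cases $P'$ and $P''$ are polynomials in copies of $X$, so $M'$ is a decoupled chain of length less than $k$. Lemma~\ref{lem:contr}(b) and the induction hypothesis give $\|\E M\|\prec N^{-1/2}$.

\emph{The fluctuations.} We differentiate $\phi_a^*M\phi_b$ letter by letter. A diagonal letter contributes a vector of norm $\prec N^{-1/2}$, exactly as in the proof of Lemma~\ref{lem:mixed}. A weight letter of $P_j$ contributes the vector $(\phi_a^*M'A^\pm_\alpha M''\phi_b)_\alpha$, where
\[
M'=P_0L_1\cdots L_jP',\qquad M''=P''L_{j+1}\cdots L_kP_k ,
\]
and $P',P''$ have lower degree than $P_j$. (For $j=0$ read $M'=P'$, and for $j=k$ read $M''=P''$.) If $j\ge1$, then $M'$ is a decoupled chain covered by the induction hypothesis. If $j=0$, then $M''$ is one. In both cases Lemma~\ref{lem:contr}(a) shows that the contribution is $\prec N^{-1/2}$, uniformly in $a$ and $b$. Now apply (G1).
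\end{proof}

For a general chain we need only an average over the entries that occur in Lemma~\ref{lem:contr}(b). Define the seminorm
\[
\|M\|_\sharp=\frac1N\Big(\sum_b|\hat M_{bb}|+\sum_{a,b}p(a,b)\big(|\hat M_{b,-a}|+|\hat M_{a,-b}|\big)\Big).
\]
Applying the Schur test to each term of a singular value decomposition of $M$ gives
\begin{equation}\label{eq:trace}
\|M\|_\sharp\le(1+2L)\,N^{-1}\|M\|_1 .
\end{equation}

\begin{proposition}\label{prop:chain}
Every chain satisfies $\E\|M\|_\sharp^2\prec N^{-1/2}$.
\end{proposition}

\begin{proof}
Define $Q(M)$ like $\|M\|_\sharp$, but with each modulus squared. Then $\|M\|_\sharp^2\le(1+2L)Q(M)$ by the Cauchy--Schwarz inequality. Let $Y'$ be a copy of $X$ that is used nowhere else. Since $M$ is real, $\hat M_{-a,-b}=\overline{\hat M_{ab}}$, and Lemma~\ref{lem:contr}(b) gives
\[
NQ(M)=\frac1N\sum_{k\in V_n}\tr\big(S^kMS^{-k}M^\top\big)+\E_{Y'}\tr\big(Y'MY'M\big)+\E_{Y'}\tr\big(Y'^\top MY'^\top M\big).
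\]
Lemma~\ref{lem:dec} therefore yields $\E Q(M)-\E Q(M^\flat)\prec N^{-1/2}$. The operation $\flat$ preserves the law of each polynomial, so $M^\flat$ is a decoupled chain. By Proposition~\ref{prop:free}, $\E Q(M^\flat)\prec N^{-1}$.
\end{proof}

\section{The limit theorem}

A \emph{local map} is a vector $y(h)$ built from $\one$, the standard Gaussian vectors and the arguments $h_0,\dots,h_{T-1}$, using only circulants and coordinatewise regular functions. Its Jacobian $D_sy$ is a finite sum of products of circulants and of matrices $\diag(y')$, with $y'$ a local map. Hence $D_sy$ and its transpose send local maps to local maps. When the arguments are primary fields, $y$ is a primary field and $D_sy$ is a local matrix.

\begin{lemma}\label{lem:bounds}
$\|O\|+\|\chi\|+\|K\|\prec1$.
\end{lemma}

\begin{proof}
We follow the recursion of Proposition~\ref{prop:exist}. Suppose the bounds hold for the indices less than $t$. Realize $(\bar h_s)_{s<t}$ by applying the square root of $(K_{rs})_{r,s<t}$ to new standard Gaussian vectors. The blocks of this square root are circulants, so the $\bar h_s$ are fields. By Lemma~\ref{lem:field}, row $t$ of $\chi$ has norm $\prec1$, and by \eqref{eq:O} so has row $t$ of $O$.

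The vectors $(R\xi(\bar h))_s$, $s\le t$, are then fields. They are centred, because $R$ is centred and independent of $\xi(\bar h)$. Their joint covariance is $(K_{rs})_{r,s\le t}$, which has norm $\prec1$ by (G1) and Lemma~\ref{lem:field}.
\end{proof}

Thus $U_t(\cdot)$, $x_t(\cdot)$ and $\xi_t(\cdot)$ are local maps, the blocks of $R$ are centred polynomials, and the true inputs $h_t$ are primary fields. We call a local map $\psi$ \emph{balanced} if, at the true input,
\[
\big\|\E[D_s\psi(h)]\big\|_1\prec N^{3/4}\qquad\text{for all }s .
\]

\begin{proposition}\label{prop:key}
Let $t<T$, and suppose that $\xi_0,\dots,\xi_t$ are balanced. Let $\psi,\psi'$ be balanced local maps that depend only on $h_0,\dots,h_t$, and let $P$ be a centred polynomial that involves no copy of $X$ other than $X$ itself. Then
\[
\E\big[\psi(h)^\top P\,\psi'(h)\big]\prec N^{3/4}.
\]
\end{proposition}

\begin{proof}
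Restrict all block matrices to the times $0,\dots,t$, and put $\Delta=D\xi(h)$. This matrix is strictly lower triangular, so differentiating \eqref{eq:exact} gives
\begin{equation}\label{eq:dh}
\partial_\alpha h=\sum_{m=0}^{t}(R\Delta)^m(\partial_\alpha R)\,\xi(h).
\end{equation}
Since $P$ is centred, (G2) in the variables $g_\alpha$ gives
\[
\E[\psi^\top P\psi']=\int_0^1\sum_\alpha\E\big[\psi^\top P_\alpha\,\partial_\alpha\psi'+\psi'^\top P_\alpha^\top\,\partial_\alpha\psi\big]\,d\rho .
\]
Here $P_\alpha$ is $\partial_\alpha P$ evaluated at $\rho X+\sqrt{1-\rho^2}\,X'$, with $X'$ a copy of $X$. Insert $\partial_\alpha\psi=\sum_sD_s\psi\,\partial_\alpha h_s$, the same formula for $\psi'$, and \eqref{eq:dh}. The integrand becomes the expectation of a finite sum of terms
\[
Z=\sum_\alpha y^\top A^\pm_\alpha MA^\pm_\alpha y',\qquad M=P_0L_1P_1\cdots L_kP_k,\quad k\ge1 .
\]
In these terms $y,y'$ are fields and $P_0,P_k$ are polynomials. The factors $P_1,\dots,P_{k-1}$ are blocks of $R$, hence centred. The factor $L_1$ is some $D_s\psi$ or $D_s\psi'$, and $L_2,\dots,L_k$ are blocks of $\Delta$.

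We first bound $M$. Write each $L_i$ as $(L_i-\E L_i)+\E L_i$ and expand. The term with no factor $\E L_i$ is a chain. Every other term has trace norm $\prec N^{3/4}$, by the balance assumptions. Proposition~\ref{prop:chain} and \eqref{eq:trace} give
\begin{equation}\label{eq:Msharp}
\E\|M\|_\sharp^2\prec N^{-1/2}.
\end{equation}

We now bound $Z$ by Lemma~\ref{lem:contr}(b). By Lemma~\ref{lem:field} there is a random variable $\kappa\prec1$ such that the Fourier coefficients of $y$ and $y'$ are at most $\kappa$ at nonzero frequencies, and at most $\kappa\sqrt N$ at frequency zero. For the pair $(A_\alpha,A_\alpha^\top)$, \eqref{eq:H} gives
\[
|Z|\le\sum_b|\hat M_{bb}|\sum_ap(a,b)|\hat y(a)||\hat y'(a)|\le2L\kappa^2N\|M\|_\sharp .
\]
For the pair $(A_\alpha,A_\alpha)$,
\[
|Z|\le\sum_{a,b}p(a,b)|\hat y(a)||\hat M_{b,-a}||\hat y'(-b)|\le\kappa^2\big(N\|M\|_\sharp+3L\|M\|\big).
\]
In the last step, the terms with $a=0$ or $b=0$ are bounded using $p\le L/N$ and the fact that a row or a column of $\hat M$ has $\ell^1$ norm at most $\sqrt N\|M\|$. The two other pairs are symmetric. By \eqref{eq:Msharp} and the Cauchy--Schwarz inequality, $\E|Z|\prec N^{3/4}$.
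\end{proof}

\begin{proposition}\label{prop:compare}
Let $y$ be a local map, and let $\bar h\sim\mathcal N(0,K)$ be independent of $X$ and of the Gaussian vectors used in $y$. Then
\begin{equation}\label{eq:compare}
\E\big[\one^\top y(h)\big]-\E\big[\one^\top y(\bar h)\big]\prec N^{3/4}.
\end{equation}
\end{proposition}

\begin{proof}
We prove \eqref{eq:compare} by induction on $t$, for all local maps that depend only on the arguments $h_s$ with $s<t$. For $t=0$ the difference vanishes. Assume the statement for some $t<T$. It then applies also to the scalar product of two such maps, which is $\one^\top$ applied to their coordinatewise product.

\emph{Step 1: $\xi_0,\dots,\xi_t$ are balanced.} Let $r\le t$, let $C$ be a circulant with $\|C\|\le1$, and let $\omega$ be a new standard Gaussian vector. Apply the induction hypothesis to $\omega^\top C(D_s\xi_r)\,\omega$. Since $\E[D_s\xi_r(\bar h)]=0$ by \eqref{eq:MF}, we get
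\[
\tr\big(C\,\E[D_s\xi_r(h)]\big)\prec N^{3/4}.
\]
The matrix $\E[D_s\xi_r(h)]$ is a real circulant, so a suitable choice of $C$ makes the left side equal to its trace norm. Proposition~\ref{prop:key} is therefore available at time $t$.

\emph{Step 2: the covariance of $h$.} Let $r,s\le t$ and let $C$ be a circulant. By \eqref{eq:exact},
\[
h_r^\top Ch_s=\sum_{r'\le r,\ s'\le s}\xi_{r'}(h)^\top R_{rr'}^\top CR_{ss'}\,\xi_{s'}(h).
\]
Take expectations. By Proposition~\ref{prop:key} we may replace $R_{rr'}^\top CR_{ss'}$ by its expectation, which is a circulant. By the induction hypothesis we may then replace $\xi(h)$ by $\xi(\bar h)$. Each replacement costs $\prec N^{3/4}$. The last equation of \eqref{eq:MF} identifies the result, and we obtain
\begin{equation}\label{eq:cov}
\E[h_r^\top Ch_s]-\E[\bar h_r^\top C\bar h_s]\prec N^{3/4}.
\end{equation}

\emph{Step 3: interpolation.} Let $y$ depend only on $h_0,\dots,h_t$. For $0<\tau<1$ put
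\[
h^\tau=\sqrt\tau\,h+\sqrt{1-\tau}\,\bar h,\qquad F(\tau)=\E[\one^\top y(h^\tau)].
\]
Introduce the local maps $\psi_s=(D_sy)^\top\one$ and the circulants $\Psi_{sr}=\E[(D_r\psi_s)(h^\tau)]$, for $r,s\le t$. Then
\[
2F'(\tau)=\sum_{s\le t}\left(\frac{\E[\psi_s(h^\tau)^\top h_s]}{\sqrt\tau}-\frac{\E[\psi_s(h^\tau)^\top\bar h_s]}{\sqrt{1-\tau}}\right).
\]
Gaussian integration by parts in $\bar h$ gives
\[
\E[\psi_s(h^\tau)^\top\bar h_s]=\sqrt{1-\tau}\,\sum_r\E[(\Psi_{sr}\bar h_r)^\top\bar h_s].
\]
For the other term, regard
\[
\psi_s(h^\tau)-\sqrt\tau\sum_r\Psi_{sr}h_r
\]
as a local map of $h$, counting the vectors that generate $\bar h$ among its Gaussian vectors. Its Jacobians have mean zero, so it is balanced. We have $h_s=\sum_{s'\le s}R_{ss'}\xi_{s'}(h)$, where the $R_{ss'}$ are centred. Proposition~\ref{prop:key} therefore gives
\[
\E[\psi_s(h^\tau)^\top h_s]-\sqrt\tau\sum_r\E[(\Psi_{sr}h_r)^\top h_s]\prec N^{3/4}.
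\]
Together with \eqref{eq:cov}, this shows that $\sqrt\tau\,F'(\tau)\prec N^{3/4}$, uniformly in $\tau$. Integrating over $\tau$ proves the statement for $t+1$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (A) and (B), and fix $T$. Let $\bar U$ be the solution of the effective network \eqref{eq:eff} for the mean-field triple \eqref{eq:MF}. Let $\varphi:(\R^{T+1})^m\to\R$ be regular, and let $k_1,\dots,k_m\in V_n$ be displacements, which may depend on $n$. Then, for every $q\ge1$ and $\varepsilon>0$,
\begin{equation}\label{eq:main}
\Big\|\frac1N\sum_{j\in V_n}\varphi\big(U^{j+k_1},\dots,U^{j+k_m}\big)-\E\,\varphi\big(\bar U^{k_1},\dots,\bar U^{k_m}\big)\Big\|_{L^q}=O(N^{-1/4+\varepsilon}).
\end{equation}
The difference inside the norm is also $O(N^{-1/4+\varepsilon})$ almost surely, and hence for almost every sequence of weight matrices. In particular, if $\mu_n$ converges weakly to $\mu$, then $\hat\mu_n$ converges weakly to $\mu$ almost surely.
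\end{theorem}

\begin{proof}
Shifts are circulants, so the vector $y$ with coordinates $\varphi(U^{j+k_1}(h),\dots,U^{j+k_m}(h))$ is a local map. The spatial average in \eqref{eq:main} is $N^{-1}\one^\top y(h)$. By Lemma~\ref{lem:field} its gradient has norm $\prec N^{-1/2}$, so by (G1) it differs from its mean by $\prec N^{-1/2}$. By Proposition~\ref{prop:compare} its mean differs from $N^{-1}\E[\one^\top y(\bar h)]$ by $\prec N^{-1/4}$. Since $\bar U$ is stationary, this proves \eqref{eq:main}.

The almost sure bound follows from Markov's inequality with $q$ large and the Borel--Cantelli lemma, however the networks of different sizes are coupled. Fubini's theorem gives the statement for fixed weights. For the last assertion, use a countable convergence-determining family of smooth, compactly supported functions of finitely many neurons.
\end{proof}

Since $\Lambda_n$ is arbitrary, $\mu_n$ need not converge. When the hypotheses of \cite{FM2} also hold, both results describe the same empirical measure, so $\mu_n$ converges to the law found there. We do not claim that the exponent $1/4$ is optimal.

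\begin{remark}
Suppose that \eqref{eq:H} holds except for the bound on $p(0,0)$, as happens for a shared filter whose sum is not zero. The real Gaussian variable $\zeta=\hat X_{00}$ is independent of $X-\zeta\Pi$, and the latter satisfies (B). The theorem then applies for each fixed value of $\zeta$, with $\bar J+\zeta$ in place of $\bar J$. The effective network depends on $\zeta$, which explains why a condition at frequency zero appears in (B).
\end{remark}

\section{Networks with shared weights}\label{sec:shared}

Two features of \eqref{eq:MF} are absent from the summable case. The first is memory. Formula \eqref{eq:O} gives $O_{tt}=\bar J\,\Pi$, and $\chi_{t,t-1}=\E[f'(\bar U^0_t)]\,I$. Hence
\[
O_{t,t-1}=\E[f'(\bar U_t^0)]\ \E[X^2],
\]
and by Lemma~\ref{lem:contr}(b) the circulant $\E[X^2]$ has eigenvalues $p(a,-a)$. These are $O(1/N)$ for a summable covariance. For the Hankel matrix $X_{ij}=N^{-1/2}w_{i+j}$, however, $\E[X^2]$ is the covariance matrix of $w$. A neuron of the effective network then reacts to the earlier rates of all the neurons within the correlation range of $w$.

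The second feature concerns the covariance of the Gaussian input, and it is best seen in convolutional networks. Let $\mathsf s$ be a continuous, even, nonnegative function on the circle. Let $w$ be a centred stationary Gaussian sequence on $V_n$ with $\hat w(0)=0$ and $\E|\hat w(a)|^2=\mathsf s(2\pi a/N)$ for $a\ne0$. Take
\begin{equation}\label{eq:conv}
X_{ij}=N^{-1/2}w_{i-j}.
\end{equation}

\begin{corollary}\label{cor:conv}
Under (A) and \eqref{eq:conv}, $\hat\mu_n$ converges almost surely to the law of the stationary process on $\Z$ defined by
\[
\mathsf U^j_{t+1}=\gamma\mathsf U^j_t+\bar J\,\E f(\mathsf U^0_t)+\mathsf h^j_t+\theta^j+B^j_t,\qquad\mathsf U^j_0=U^j_0 .
\]
Spatial averages of regular functions of finitely many neighbouring neurons converge as well. Here $\mathsf h$ is a centred stationary Gaussian process, independent of $(U_0,\theta,B)$, whose $T\times T$ spectral measure is
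\begin{equation}\label{eq:factorial}
\tilde K(d\omega)=\sum_{k=0}^{T-1}(k+1)!\ \mathsf s(\omega)^{k+1}\,\chi_*^k\ \tilde\Xi(d\omega)\,(\chi_*^\top)^k .
\end{equation}
The $T\times T$ matrix $\chi_*$ has entries $\gamma^{t-1-s}\,\E f'(\mathsf U^0_t)$ for $s<t$ and zero otherwise, and $\tilde\Xi$ is the spectral measure of the covariance of the process $(f(\mathsf U^j_t))_{t<T}-\chi_*\mathsf h^j$. These equations determine the law recursively in time.
\end{corollary}

\begin{proof}
For a block matrix with circulant blocks, write $\chi(a)$, $K(a)$, and so on, for the $T\times T$ matrix of its eigenvalues at frequency $a$. The matrix $X$ is diagonal in the Fourier basis, with entries $\hat w(a)$. For $a\neq0$ these are circular complex Gaussian variables, because $N$ is odd.

If $O$ is block diagonal with blocks $\bar J\,\Pi$, then $R(a)=\sum_k\hat w(a)^{k+1}\chi(a)^k$, which is centred for any $\chi$. By the proof of Proposition~\ref{prop:exist}, this is the $O$ of the mean-field triple. The moments of a circular Gaussian variable then give $K(0)=0$ and
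\begin{equation}\label{eq:Ka}
K(a)=\sum_k(k+1)!\ \mathsf s(2\pi a/N)^{k+1}\,\chi(a)^k\,\Xi(a)\,(\chi(a)^*)^k,\qquad a\ne0 .
\end{equation}
For $a\ne0$, $\Xi(a)$ is also the symbol of the covariance matrix of $\xi(\bar h)$. That matrix has norm $\prec1$ by (G1).

We pass to the limit by induction on $t$. Suppose that the covariances of $(\bar h_s)_{s<t}$ converge to those of $(\mathsf h_s)_{s<t}$ at every spatial lag. By (G1), the spatial average of $f(\bar U_s)$ is within $\prec N^{-1/2}$ of its mean. Up to an error of that size, $\bar U^j$ thus solves the one-neuron recursion of the statement, driven by $\bar h^j$. So the finite-dimensional marginals of $(\bar U_s)_{s\le t}$ and $(\bar h_s)_{s<t}$ converge jointly, together with the expectations of regular functions.

For $s<r\le t$, the Jacobian $D_sx_r(\bar h)$ differs from $\gamma^{r-1-s}\diag f'(\bar U_r)$ by terms that contain a factor $\Pi$. These have trace norm $\prec1$. Restricting to times at most $t$, we get
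\[
\frac1N\sum_a\|\chi(a)-\chi_n\|\prec N^{-1},
\]
where $\chi_n$ is defined like $\chi_*$ with $\bar U$ in place of $\mathsf U$, and $\chi_n\to\chi_*$. We may therefore replace $\chi(a)$ by $\chi_n$, both in \eqref{eq:Ka} and in the definition of $\xi(\bar h)$, with a vanishing effect on the covariances at each lag.

It follows that the spectral measure of the covariance of $(\xi_s(\bar h))_{s\le t}$ converges weakly to the corresponding part of $\tilde\Xi$. Its mass at frequency zero is $\prec N^{-1}$. Since $\mathsf s$ is continuous, \eqref{eq:Ka} converges to \eqref{eq:factorial} for the times at most $t$. This completes the induction, and Theorem~\ref{thm:main} applies.
\end{proof}

If the covariance equation of \cite{FM1,FM2} is applied formally to \eqref{eq:conv}, it gives \eqref{eq:factorial} without the factors $(k+1)!$. These factors change the long-time behaviour, however weak the coupling is.

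\begin{corollary}\label{cor:growth}
In Corollary~\ref{cor:conv} take $\mathsf s\equiv g^2>0$, $f=\tanh$, $\gamma=\bar J=0$, $\theta^j=0$ and $\sigma>0$, and let $U_0^j$ be centred Gaussian with positive variance. Then for each $t$ the limit $v_t=\lim_{n\to\infty}N^{-1}|U_t|^2$ exists almost surely, and
\[
\lim_{t\to\infty}\frac{v_t}{t}=\frac{2g^2}{\pi}.
\]
\end{corollary}

For independent weights of variance $g^2/N$, the classical equations \cite{MS} give instead $v_t\le\sigma^2+g^2$ for all $t\ge1$.

\begin{proof}
By Corollary~\ref{cor:conv} the limit exists, and $\mathsf U^0_t$ has law $\mathcal N(0,v_t)$. Put
\[
q_t=\E f(\mathsf U_t^0)^2,\qquad a_t=\E f'(\mathsf U^0_t),\qquad \kappa_t=\Var\mathsf h^0_t=v_{t+1}-\sigma^2 .
\]
Let $b_0=0$, and $b_t=a_t^2\kappa_{t-1}/q_t$ for $t\ge1$. By Gaussian integration by parts, the variance of $f(\mathsf U^0_t)-a_t\mathsf h^0_{t-1}$ is $q_t(1-b_t)$. In particular $b_t\le1$. Integrating \eqref{eq:factorial} gives
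\begin{equation}\label{eq:kappa}
\kappa_t=\sum_{k=0}^t(k+1)!\ g^{2k+2}\,(a_t\cdots a_{t-k+1})^2\,q_{t-k}(1-b_{t-k}).
\end{equation}

We first bound $b_t$ from below. Since $v_t\ge\sigma^2$ for $t\ge1$, we have $q_t\ge q_*$ for some $q_*>0$ and all $t$. Replacing $(k+1)!$ by $k!$ in \eqref{eq:kappa} shows that $\kappa_t\ge g^2q_t\ge g^2q_*$. With $G$ a standard Gaussian variable, we have for $t\ge1$
\begin{equation}\label{eq:b}
b_t=\frac{\big(\E[G f(\sqrt{v_t}\,G)]\big)^2}{q_t}\cdot\frac{\kappa_{t-1}}{\sigma^2+\kappa_{t-1}} .
\end{equation}
The expectation increases with $v_t$, and $q_t\le1$. So $b_t\ge b_*$ for some $b_*>0$ and all $t\ge1$.

Now set $Y_t=q_t/(t!\,g^{2t}a_1^2\cdots a_t^2)$. Using $\kappa_{t-1}=b_tq_t/a_t^2$, equation \eqref{eq:kappa} becomes
\[
b_tY_t=Y_0+\sum_{r=1}^{t-1}\binom tr^{-1}(1-b_r)Y_r,\qquad t\ge1 .
\]
The sum $\sum_{r=1}^{t-1}\binom tr^{-1}$ tends to $0$. Since $b_t\ge b_*$, the sequence $(Y_t)$ is bounded, and then $b_tY_t\to Y_0>0$. From the definitions,
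\[
\kappa_t=g^2(t+1)\,q_t\,b_t\ \frac{b_{t+1}Y_{t+1}}{b_tY_t}.
\]
Hence $v_t\to\infty$. This implies $q_t\to1$ and, by \eqref{eq:b}, $b_t\to(\E|G|)^2=2/\pi$. The last display now gives the result.
\end{proof}

The growth has a simple interpretation. Each Fourier mode is amplified by the same random gain at every step, while the nonlinearity spreads part of the activity evenly over all the modes. This is the mechanism of Kingman's model of selection and mutation \cite{Kingman} with unbounded fitness, for which a growing mean fitness was found in \cite{PK}. Note that in Corollary~\ref{cor:growth} the number of neurons tends to infinity before the time does.

\begin{thebibliography}{99}

\bibitem{AF} {\sc G.~W. Anderson and B.~Farrell}, {\em Asymptotically liberating sequences of random unitary matrices}, Adv. Math., 255 (2014).

\bibitem{AH} {\sc M.~Arnese and K.~Hu}, {\em Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics}, arXiv:2604.05234.

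\bibitem{BAG} {\sc G.~Ben Arous and A.~Guionnet}, {\em Large deviations for Langevin spin glass dynamics}, Probab. Theory Related Fields, 102 (1995).

\bibitem{Chatterjee} {\sc S.~Chatterjee}, {\em Fluctuations of eigenvalues and second order Poincar\'e inequalities}, Probab. Theory Related Fields, 143 (2009).

\bibitem{Clark} {\sc D.~G. Clark}, {\em Linear equivalence of nonlinear recurrent neural networks}, arXiv:2604.23489.

\bibitem{DLS} {\sc R.~Dudeja, Y.~M. Lu, and S.~Sen}, {\em Universality of approximate message passing with semirandom matrices}, Ann. Probab., 51 (2023).

\bibitem{Fan} {\sc Z.~Fan}, {\em Approximate message passing algorithms for rotationally invariant matrices}, Ann. Statist., 50 (2022).

\bibitem{FM1} {\sc O.~Faugeras and J.~Maclaurin}, {\em Asymptotic description of stochastic neural networks. I. Existence of a large deviation principle}, C. R. Math. Acad. Sci. Paris, 352 (2014).

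\bibitem{FM2} {\sc O.~Faugeras and J.~Maclaurin}, {\em Asymptotic description of neural networks with correlated synaptic weights}, Entropy, 17 (2015).

\bibitem{FMT} {\sc O.~Faugeras, J.~Maclaurin, and E.~Tanr\'e}, {\em The meanfield limit of a network of Hopfield neurons with correlated synaptic weights}, arXiv:1901.10248.

\bibitem{GJKP} {\sc N.~Gorini, C.~Jones, D.~Kunisky, and L.~Pesenti}, {\em Universality of first-order methods on random and deterministic matrices}, arXiv:2604.11729.

\bibitem{GHN} {\sc M.-Y. Gueddari, W.~Hachem, and J.~Najim}, {\em Approximate message passing for general non-symmetric random matrices}, arXiv:2503.20409.

\bibitem{Kingman} {\sc J.~F.~C. Kingman}, {\em A simple model for the balance between selection and mutation}, J. Appl. Probab., 15 (1978).

\bibitem{MP} {\sc J.~Ma and L.~Ping}, {\em Orthogonal AMP}, IEEE Access, 5 (2017).

\bibitem{MS} {\sc O.~Moynot and M.~Samuelides}, {\em Large deviations and mean-field theory for asymmetric random recurrent neural networks}, Probab. Theory Related Fields, 123 (2002).

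\bibitem{NP} {\sc I.~Nourdin and G.~Peccati}, {\em Normal Approximations with Malliavin Calculus}, Cambridge University Press, 2012.

\bibitem{OCW} {\sc M.~Opper, B.~\c{C}akmak, and O.~Winther}, {\em A theory of solving TAP equations for Ising models with general invariant random matrices}, J. Phys. A, 49 (2016).

\bibitem{PK} {\sc S.-C. Park and J.~Krug}, {\em Evolution in random fitness landscapes: the infinite sites model}, J. Stat. Mech. (2008).

\bibitem{Pisier} {\sc G.~Pisier}, {\em Probabilistic methods in the geometry of Banach spaces}, in Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{Reeves} {\sc G.~Reeves}, {\em Dimension-free bounds for generalized first-order methods via Gaussian coupling}, arXiv:2508.10782.

\bibitem{SCS} {\sc H.~Sompolinsky, A.~Crisanti, and H.~Sommers}, {\em Chaos in random neural networks}, Phys. Rev. Lett., 61 (1988).

\bibitem{Soven} {\sc P.~Soven}, {\em Coherent-potential model of substitutional disordered alloys}, Phys. Rev., 156 (1967).

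\bibitem{Tropp} {\sc J.~A. Tropp}, {\em User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).

\bibitem{TCSV} {\sc A.~M. Tulino, G.~Caire, S.~Shamai, and S.~Verd\'u}, {\em Capacity of channels with frequency-selective and time-selective fading}, IEEE Trans. Inform. Theory, 56 (2010).

\bibitem{WZF} {\sc T.~Wang, X.~Zhong, and Z.~Fan}, {\em Universality of approximate message passing algorithms and tensor networks}, Ann. Appl. Probab., 34 (2024).

\end{thebibliography}
\end{document}
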